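\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sp}{\mathbb{S}^{2}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Term-by-Term Shrinkage at High Spin:\\ the Price of Separating Electric and Magnetic Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficients of a spin $s$ field in a frame of mixed needlets split into an electric and a magnetic part. Durastanti, Geller and Marinucci showed that, for fixed $s$, thresholding them gives the same regression rates as thresholding pure spin needlets, which do not separate the two modes. We determine what the separation costs when the spin is large. We consider $n$ observations with Gaussian noise and $L^{p}$ loss over a Besov ball $\mathcal{B}_{\pi q;s}^{r}$, where $1\leq \pi \leq 2\leq p<\infty$, $\pi<p$, $r>2/\pi$ and $1\leq s\leq n^{1/(p(r+1))}$. For an explicit $\gamma>0$, the best term-by-term shrinkage of mixed needlets exceeds the minimax risk by a factor $s^{\gamma}$. Every tight frame which separates the modes, and whose elements each occupy a bounded number of octaves, loses at least $s^{\gamma/2}$, however the shrinkage is tuned. We construct such a frame which loses no more, and we show that pure needlets lose nothing. These orders are exact in the sparse zone and hold up to logarithms of $n$ in the regular zone. The lower bound rests on an uncertainty principle for electric fields.
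\end{abstract}

\section{Introduction}

Thresholding the coefficients of a localized expansion is the standard way to reach nearly minimax rates over Besov balls, see \cite{djkp}. On the sphere the expansion is usually provided by the needlets of \cite{npw}. Upper and lower bounds for scalar data were given in \cite{bkmp}, and later developments include \cite{block}, \cite{ds}. For sections of a fixed vector bundle, sharp results under $L^{2}$ loss are due to \cite{kkl}.

Polarization and weak lensing data are sections of a spin fiber bundle, and two needlet frames are available for them: the pure spin needlets of \cite{gm1} and the mixed needlets of \cite{gm2}. The second has an advantage over the first. A spin field is the sum of an electric and a magnetic mode, which have different physical origins, and the real and imaginary parts of a mixed coefficient each see only one of them. The directional spin wavelets of \cite{mcewen} share this property, and are used for this reason in \cite{leistedt}. We call such frames \emph{separating}.

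Durastanti, Geller and Marinucci \cite{dgm} studied the model
\begin{equation}
Y_{i}=F(X_{i})+\varepsilon_{i},\qquad i=1,\ldots,n, \label{model}
\end{equation}
where $F$ is a section of spin $s$ and the $X_{i}$ are uniform on $\Sp$. They obtained the classical rates for hard thresholding, and they emphasized that the two frames give identical results. Their spin is fixed and their constants depend on it. For fixed $s$ the exponents of $n$ cannot be improved, as they anticipated. The dependence on the bundle is left open, and with it the question whether the modes can really be separated at no cost.

Our purpose is to answer this question. We let $s$ range up to a power of $n$; diverging spin has been studied for random fields in \cite{lmrs}. The answer is simplest in the sparse zone $p>\pi(r+1)$, with $1\leq\pi\leq2$, $r>2/\pi$, $p<\infty$, Gaussian noise and $s\leq n^{1/(p(r+1))}$. If $a$ denotes the classical exponent, the smallest maximal risk of term-by-term shrinkage is then of order
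\begin{equation*}
\begin{array}{ll}
(\log n/n)^{a/2} & \text{for pure needlets, and this is minimax,}\\[2pt]
(s\log n/n)^{a/2} & \text{for the best separating tight frame,}\\[2pt]
(s^{2}\log n/n)^{a/2} & \text{for mixed needlets.}
\end{array}
\end{equation*}
In the middle line each frame element is required to occupy a bounded number of octaves, but no spatial localization or rotation invariance is assumed. Thus mixed needlets in effect divide the sample size by $s^{2}$. A better separating frame divides it by $s$, and no further improvement is possible. Similar statements hold up to logarithms in the regular zone when $\pi\leq2\leq p$ and $\pi<p$, which includes $L^{2}$ loss. For a single value such as $s=2$, all of this affects only constants, and so it does not contradict \cite{dgm}.

The obstruction is an uncertainty principle. An electric field with degrees of order $L$ cannot place much more than half of its energy on a set of area much smaller than $s/L^{2}$. Mixed needlets occupy an area of order $s^{2}/L^{2}$, while the wave packets that we construct occupy $s/L^{2}$.

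Several ideas come from earlier work. In the plane, the map from scalars to spin $s$ fields is a power of the complex Riesz transform, whose $L^{p}$ norms were determined up to constants in \cite{dpv}, \cite{cdk}. The dispersion behind those results also drives ours. The passage from an $L^{1}\rightarrow L^{\infty}$ bound to an uncertainty principle follows \cite{dstark}. Our packets have the factorized form introduced in \cite{mcewen}, with widths given by a square root scaling like that of \cite{cf}. Comparing the risk of a term-by-term rule at zero with its risk at a small signal is familiar for orthonormal bases, see \cite{bl}, \cite{cai}. In a redundant frame the risk is not a sum over coefficients, so a different argument is needed; see \cite{hm} for thresholding in such frames. We do not know of earlier risk bounds which track the spin, nor of lower bounds for the class of separating frames.

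The paper is organized as follows. Section 2 introduces spin functions and states the uncertainty principle. Section 3 describes the three frames, and Section 4 the Besov balls. The estimators and the main theorems are in Section 5, and the proofs are in Section 6.

\section{Spin functions}

\subsection{Background and notation}

We refer to \cite{gm1}, \cite{gm2} for spin fiber bundles and to \cite{vmk} for Wigner's functions $d_{mm'}^{l}$. We take $s\geq1$; negative spins follow by conjugation. The invariant measures on $\Sp$ and $SO(3)$ have mass one, $|A|$ is the measure of a set, and $\|\cdot\|_{p}$ is the norm of $L_{s}^{p}(\Sp)$. Constants $c,C,\ldots$ may depend on all the parameters and cut-off functions that we fix, but \emph{never on $n$, $s$ or the scale}. We write $x\approx y$ for $cy\leq x\leq Cy$. As in \cite{dgm}, the letter $\pi$ also serves as a Besov index.

The spin spherical harmonics
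\begin{equation*}
Y_{lm;s}(\vartheta,\varphi)=(-1)^{s}\sqrt{2l+1}\,e^{im\varphi}d_{m,-s}^{l}(\vartheta),\qquad l\geq s,\ |m|\leq l,
\end{equation*}
form an orthonormal basis of $L_{s}^{2}$, and $\sum_{m}|Y_{lm;s}|^{2}=2l+1$. We call $l$ the degree, and we write $V_{L}$ for the span of the degrees $l\leq L$.

The map $Y_{lm}\mapsto Y_{lm;s}$ commutes with rotations. It carries complex conjugation of scalar functions to
\begin{equation*}
J\Big(\sum a_{lm}Y_{lm;s}\Big)=\sum(-1)^{m}\,\overline{a_{l,-m}}\,Y_{lm;s}.
\end{equation*}
This is an antiunitary involution, which commutes with rotations and with real multipliers depending only on $l$. A section $u$ is \emph{electric} if $Ju=u$, and \emph{magnetic} if $iu$ is electric. Every $F$ can be written uniquely as $F^{E}+iF^{M}$ with $F^{E},F^{M}$ fixed by $J$. If $u$ is electric, then $\langle F^{E},u\rangle$ and $\langle F^{M},u\rangle$ are the real and imaginary parts of $\langle F,u\rangle$.

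\subsection{Localization and an uncertainty principle}

A \emph{window} is a real, even, smooth function $H$ supported in $[-C,C]$, with each derivative bounded by a constant. It is \emph{annular} if it vanishes on $[-c,c]$. Given a scale $L\geq1$, put $H_{l}=H((l+\frac{1}{2})/L)$ and let $T_{H}$ multiply the component of degree $l$ by $H_{l}$. Then
\begin{equation*}
T_{H}F(x)=\langle F,K_{x}^{H}\rangle,\qquad K_{x}^{H}=\sum_{l}H_{l}\sum_{m}\overline{Y_{lm;s}(x)}\,Y_{lm;s}.
\end{equation*}
The choice of a chart at $x$ changes $K_{x}^{H}$ only by a phase.

\begin{lemma}\label{kernel}
For every window $H$,
\begin{equation}
|K_{x}^{H}(y)|\leq CL^{2}(1+Ld(x,y))^{-3}, \label{loc}
\end{equation}
where $d$ is the geodesic distance. If $H$ is annular, then for all $g\in L_{s}^{2}$
\begin{equation}
\|T_{H}Jg\|_{\infty}\leq C\frac{L^{2}}{s}\|g\|_{1}. \label{disp}
\end{equation}
\end{lemma}

For fixed $s$, (\ref{loc}) is the localization property of \cite{gm1}. It implies that $T_{H}$ is bounded on every $L_{s}^{p}$, uniformly in $s$ and $L$. With a window equal to one on the relevant degrees, it also gives
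\begin{equation}
\|f\|_{p_{2}}\leq CL^{2/p_{1}-2/p_{2}}\|f\|_{p_{1}},\qquad f\in V_{L},\ 1\leq p_{1}\leq p_{2}\leq\infty. \label{nik}
\end{equation}

\begin{proposition}\label{up}
Fix $D>1$. If $f$ is electric and its degrees lie in $[L,DL]$, $L\geq1$, then for every measurable $A\subset\Sp$
\begin{equation*}
\int_{A}|f|^{2}\leq\frac{1}{2}\Big(1+C\frac{L^{2}|A|}{s}\Big)\|f\|_{2}^{2}.
\end{equation*}
\end{proposition}

The area $s/L^{2}$ is of the right order, see Remark \ref{sharp}.

\section{Pure Needlets, Mixed Needlets and Packets}

\subsection{Definition}

Fix $B>1$ and a smooth $b\geq0$ supported in $[1/B,B]$, with $\sum_{j\in\mathbb{Z}}b^{2}(y/B^{j})=1$ for $y>0$. Put $e_{ls}=(l+\frac{1}{2})^{2}-(s+\frac{1}{2})^{2}$ and
\begin{equation*}
b_{j}(l)=b(\sqrt{e_{ls}}/B^{j}),\qquad\Phi_{j}(l)=1-\sum_{j'>j}b_{j'}^{2}(l).
\end{equation*}
The same symbols denote the associated multipliers. Let $j_{0}$ be the least integer with $B^{j_{0}}\geq C_{0}s$. Here $C_{0}\geq16$ is so large that $\sum_{l}(2l+1)b_{j}^{2}(l)\approx B^{2j}$ for $j>j_{0}$. At scale $B^{j}$, the multiplier $\Phi_{j}$ comes from a window when $j\geq j_{0}$, and $b_{j}$ comes from an annular window when $j>j_{0}$.

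For $j>j_{0}$, let $\ell_{j}\approx B^{j}$ be the largest degree with $b_{j}(l)\neq0$. As in \cite{npw}, \cite{gm2}, take $cB^{-j}$-separated points $\xi_{jk}$ and weights $\lambda_{jk}\approx B^{-2j}$ which integrate spherical polynomials of degree $2\ell_{j}$ exactly. Let $R_{jk\iota}$, $0\leq\iota\leq2\ell_{j}$, be equally spaced among the rotations taking the North pole to $\xi_{jk}$. Given generators $v_{j\nu}$, the frame elements of level $j$ are
\begin{equation}
\sqrt{\lambda_{jk}/(2\ell_{j}+1)}\;R_{jk\iota}v_{j\nu}. \label{frame}
\end{equation}

Pure and mixed needlets have one generator per level, respectively
\begin{equation*}
v_{j}=\sum_{l}\sqrt{2l+1}\,b_{j}(l)Y_{l,-s;s}\qquad\text{and}\qquad v_{j}=\sum_{l}\sqrt{2l+1}\,b_{j}(l)Y_{l0;s}.
\end{equation*}
In these two cases $\iota$ affects at most a phase, and merging its values gives the needlets of \cite{dgm}.

For the \emph{packets}, fix a real, even, smooth $\chi$ supported in $[-1,1]$, with $\sum_{\nu\in\mathbb{Z}}\chi^{2}(y-\nu)=1$. Put $\Sigma_{s}=\sum_{m\text{ even}}\chi^{2}(m/\sqrt{s})\approx\sqrt{s}$ and
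\begin{equation}
v_{j\nu}=\Sigma_{s}^{-1/2}\sum_{l}\sum_{m\text{ even}}\sqrt{2l+1}\,b_{j}(l)\,\chi\Big(\frac{l\sqrt{s}}{B^{j}}-\nu\Big)\chi\Big(\frac{m}{\sqrt{s}}\Big)Y_{lm;s}. \label{packet}
\end{equation}
At most $C\sqrt{s}$ of these are nonzero, and we discard the others. By the formula for $J$, mixed needlets and packets are electric.

We write each element (\ref{frame}) as $\sqrt{\mu_{u}}\,u$ with $\|u\|_{2}=1$, and denote by $\U_{j}$ the resulting family. The level $\U_{j_{0}}$ is common to the three constructions. It consists of an electric orthonormal basis in each degree $l$ with $\Phi_{j_{0}}(l)>0$, with weights $\mu_{u}=\Phi_{j_{0}}(l)$.

\subsection{Some properties}

Throughout the paper we associate with the three constructions the numbers
\begin{equation}
\Lambda=1\ \text{(pure)},\qquad\Lambda=\sqrt{s}\ \text{(packets)},\qquad\Lambda=s\ \text{(mixed)}. \label{Lambda}
\end{equation}

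\begin{proposition}\label{leb}
For each construction and each $j>j_{0}$,
\begin{equation*}
\sum_{u\in\U_{j}}\mu_{u}\langle F,u\rangle u=b_{j}^{2}F,\qquad\sup_{x}\sum_{u\in\U_{j}}\mu_{u}|u(x)|\leq C\Lambda B^{j}.
\end{equation*}
In particular, the levels $j\geq j_{0}$ form a tight frame of $L_{s}^{2}$ with constant one.
\end{proposition}

\section{Spin Besov balls}

To compare frames we need a ball which does not refer to any of them. We use the definition by best approximation recalled in \cite[Section 4]{dgm}. Let $G_{k}(F,\pi)=\inf_{f\in V_{k}}\|F-f\|_{\pi}$. For $1\leq q\leq\infty$, the ball $\mathcal{B}=\mathcal{B}_{\pi q;s}^{r}(G)$ consists of the sections with
\begin{equation*}
\|F\|_{\pi}+\big\|\big(2^{jr}G_{2^{j}}(F,\pi)\big)_{j\geq0}\big\|_{\ell_{q}}\leq G.
\end{equation*}
We always assume $r>2/\pi$, and we write
\begin{equation*}
r'=r-\frac{2}{\pi}+\frac{2}{p},\qquad\bar{r}=r+1-\frac{2}{\pi}>1.
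\end{equation*}

Three facts will be used. First, if $F\in V_{2L}$ and $\|F\|_{\pi}\leq cL^{-r}$, then $F\in\mathcal{B}$. Second, an annular $T_{H}$ annihilates the degrees with $l+\frac{1}{2}\leq cL$. Hence, for $F\in\mathcal{B}$ and $p\geq\pi$,
\begin{equation}
\|T_{H}F\|_{\pi}\leq CL^{-r},\qquad\|T_{H}F\|_{p}\leq CL^{-r'}. \label{besov}
\end{equation}
Third, (\ref{nik}) applied to differences of best approximations shows that $\|F\|_{\infty}\leq M$ on $\mathcal{B}$, with $M$ independent of $s$.

\section{Nonparametric Regression at High Spin}

\subsection{The regression model}

In (\ref{model}), the $X_{i}$ are independent and uniform. The errors are independent of them, i.i.d., sub-Gaussian, and invariant in law under rotations of the fiber, as in \cite{dgm}. For the lower bounds we take them to be complex Gaussian with a fixed positive variance. The maximal risk of an estimator is
\begin{equation*}
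\Rk(\widehat{F})=\sup_{F\in\mathcal{B}}\big(E\|\widehat{F}-F\|_{p}^{p}\big)^{1/p}.
\end{equation*}

\subsection{The estimation procedures}

Fix $D\geq2B^{2}$. A \emph{system} is a finite family $\U$ of unit vectors of $L_{s}^{2}$, with weights $\mu_{u}>0$, such that
\begin{itemize}
\item $\sum_{u}\mu_{u}|\langle F,u\rangle|^{2}\leq\|F\|_{2}^{2}$ for all $F$;
\item the degrees of each $u$ lie in an interval of the form $[l_{u},Dl_{u}]$.
\end{itemize}
The first condition holds for any finite part of a tight frame with constant one. The system is \emph{separating} if every $u$ is electric. Magnetic elements can be included after multiplication by $i$.

A \emph{shrinker} is a Borel map $\eta:\mathbb{C}\rightarrow\mathbb{C}$ with
\begin{equation*}
|\eta(z)|\leq|z|,\qquad\re(\overline{z}\eta(z))\geq0,\qquad\eta(\overline{z})=\overline{\eta(z)}.
\end{equation*}
Hard thresholding, soft thresholding and linear damping are examples. They may act on the whole coefficient, or separately on its electric and magnetic parts. A \emph{term-by-term estimator} is
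\begin{equation}
\widehat{F}=\sum_{u\in\U}\mu_{u}\,\eta_{u}(\widehat{\beta}_{u})\,u,\qquad\widehat{\beta}_{u}=\frac{1}{n}\sum_{i=1}^{n}Y_{i}\overline{u(X_{i})}. \label{est}
\end{equation}
The system and the shrinkers $\eta_{u}$ are nonrandom, but they may depend in any way on $n$, $s$ and the parameters of the ball and of the loss.

Let $t_{n}=\sqrt{\log n/n}$, and let $J_{n}$ be the largest integer with $B^{J_{n}}\leq1/t_{n}$. The pure, packet and mixed systems consist of the levels $j_{0}\leq j\leq J_{n}$ of Section 3. Given $j_{1}\geq j_{0}$, the hard thresholding estimator $F^{\ast}$ is (\ref{est}) with
\begin{equation*}
\eta_{u}(z)=z\ \text{ on the levels }j\leq j_{1},\qquad\eta_{u}(z)=z\,\I_{\{|z|>\kappa t_{n}\}}\ \text{ on the levels }j>j_{1}.
\end{equation*}

We assume
\begin{equation}
1\leq\pi<p<\infty,\qquad p\geq2,\qquad r>2/\pi,\qquad1\leq s\leq n^{1/(p(r+1))}. \label{hyp}
\end{equation}
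The exponents and the reference rate are
\begin{equation*}
\begin{array}{llll}
a=\dfrac{r}{r+1}, & \gamma=\dfrac{p-\pi}{\pi(r+1)}, & \delta_{n}=n^{-a/2} & \text{if }p\leq\pi(r+1)\text{ (regular zone)},\\[12pt]
a=r'/\bar{r}, & \gamma=a, & \delta_{n}=t_{n}^{a} & \text{if }p>\pi(r+1)\text{ (sparse zone)}.
\end{array}
\end{equation*}
The exponent $\alpha(r,\pi,p)$ of \cite{dgm} equals $pa/2$.

\begin{theorem}\label{lower}
Assume (\ref{hyp}) and Gaussian errors. There are $c>0$ and $n_{0}$, independent of $s$, of the system and of the shrinkers, such that for $n\geq n_{0}$:
\begin{itemize}
\item[(i)] every estimator satisfies $\Rk(\widehat{F})\geq c\,\delta_{n}$;
\item[(ii)] every term-by-term estimator in a separating system satisfies $\Rk(\widehat{F})\geq c\,s^{\gamma/2}\delta_{n}$;
\item[(iii)] every term-by-term estimator in the mixed system satisfies $\Rk(\widehat{F})\geq c\,s^{\gamma}\delta_{n}$.
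\end{itemize}
\end{theorem}

\begin{theorem}\label{upper}
Assume (\ref{hyp}) and $\pi\leq2$. Consider the pure, packet or mixed system, with $\Lambda$ as in (\ref{Lambda}). Take $j_{1}=j_{0}$ in the sparse zone and when $p=2$. Otherwise let $j_{1}$ be the least $j\geq j_{0}$ with $B^{j(r+1)}\geq\sqrt{n}\,\Lambda^{p/\pi-1}$. For every sufficiently large $\kappa$ there are $C$ and $n_{0}$, independent of $s$, such that for $n\geq n_{0}$
\begin{equation*}
\Rk(F^{\ast})\leq C\Lambda^{\gamma}t_{n}^{a}\qquad\text{if }p\neq\pi(r+1).
\end{equation*}
If $p=\pi(r+1)$, the same bound holds with an additional factor $\log n$.
\end{theorem}

\begin{remark}
For $\pi\leq2$, the two theorems agree up to constants in the sparse zone and up to logarithms in the regular zone. Part (i) is the classical bound, made uniform in $s$; the main points are (ii), (iii) and their attainment. When $j_{1}=j_{0}$ the estimator is adaptive in the sense of \cite{dgm}, since the ball enters its definition only through the bound $M$, in the choice of $\kappa$. For $2<\pi<p$ we do not claim that (ii) and (iii) are attained. Neither of them applies to rules which pool several coefficients, such as block thresholding.
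\end{remark}

\begin{remark}
Part (iii) also covers the mixed needlet estimator of \cite{dgm}, for every $\kappa$. Its proof uses only degrees larger than a big multiple of $s$, so the treatment of the levels $j\leq j_{0}$ is irrelevant. For the same reason, Theorem \ref{lower} remains true if the component of degree $s$ is assumed to vanish, as it is in \cite{dgm}.
\end{remark}

\section{Proofs}

\subsection{Proofs of Lemma \ref{kernel} and Proposition \ref{up}}

\textbf{Proof of Lemma \ref{kernel}} For $|\psi|\leq\pi$, the rotation with Euler angles $(\psi,\vartheta,0)$ has rotation angle $\omega\in[0,\pi]$, where $\cos\frac{\omega}{2}=\cos\frac{\vartheta}{2}\cos\frac{\psi}{2}$. Taking the trace of its Wigner matrix gives
\begin{equation}
d_{ss}^{l}(\vartheta)=\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac{\sin(l+\frac{1}{2})\omega}{\sin\frac{\omega}{2}}\,e^{is\psi}d\psi, \label{char}
\end{equation}
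and the integral vanishes for $l<s$. Define
\begin{equation*}
\mathcal{K}^{\pm}(\omega)=\sum_{l\geq0}(\pm1)^{l}(2l+1)H_{l}\frac{\sin(l+\frac{1}{2})\omega}{\sin\frac{\omega}{2}}.
\end{equation*}
Then $\mathcal{K}^{+}(\omega)=S^{+}(\omega)/\sin\frac{\omega}{2}$ and $\mathcal{K}^{-}(\pi-\omega)=S^{-}(\omega)/\cos\frac{\omega}{2}$, where
\begin{equation*}
S^{+}(\omega)=\sum_{y\in\mathbb{Z}+1/2}yH(y/L)\sin y\omega,\qquad S^{-}(\omega)=\sum_{y\in\mathbb{Z}+1/2}|y|H(y/L)\cos y\omega.
\end{equation*}
The function $yH(y)$ is smooth, and so is $|y|H(y)$ if $H$ is annular, which we assume when dealing with $S^{-}$. Poisson summation gives
\begin{equation*}
|\partial_{\omega}^{k}S^{\pm}(\omega)|\leq CL^{2+k}(1+L\omega)^{-4},\qquad0\leq\omega\leq\pi,\ k\leq2.
\end{equation*}
Since $S^{+}(0)=0$ and $S^{-}(\pi)=0$, it follows that
\begin{equation}
|\mathcal{K}^{+}(\omega)|\leq CL^{3}(1+L\omega)^{-4},\qquad\int_{0}^{\pi}|\partial_{\omega}\mathcal{K}^{-}|\,d\omega\leq CL^{2}. \label{so3}
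\end{equation}

By rotation invariance we may take $x$ to be the North pole. Up to a phase, $K_{x}^{H}=\sum_{l}\sqrt{2l+1}H_{l}Y_{l,-s;s}$, so at colatitude $\vartheta$
\begin{equation*}
|K_{x}^{H}|=\Big|\sum_{l}(2l+1)H_{l}d_{ss}^{l}(\vartheta)\Big|,\qquad|JK_{x}^{H}|=\Big|\sum_{l}(2l+1)H_{l}d_{s,-s}^{l}(\vartheta)\Big|.
\end{equation*}
We have $\omega\geq\max(\vartheta,|\psi|)$ in (\ref{char}). Integrating the first bound of (\ref{so3}) in $\psi$ proves (\ref{loc}).

Next, $d_{s,-s}^{l}(\vartheta)=(-1)^{l+s}d_{ss}^{l}(\pi-\vartheta)$. By (\ref{char}) at $\pi-\vartheta$, the quantity $|JK_{x}^{H}|$ is the modulus of the $s$-th Fourier coefficient of $\psi\mapsto\mathcal{K}^{-}(\omega)$. The map $\psi\mapsto\omega$ is continuous, even, and monotone on $[0,\pi]$. By (\ref{so3}), the periodic function $\psi\mapsto\mathcal{K}^{-}(\omega)$ has total variation at most $CL^{2}$, and one integration by parts gives $\|JK_{x}^{H}\|_{\infty}\leq CL^{2}/s$. Since $T_{H}Jg(x)=\langle JK_{x}^{H},g\rangle$, this proves (\ref{disp}).\qed

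\noindent\textbf{Proof of Proposition \ref{up}} Take an annular window $0\leq H\leq1$ with $T_{H}f=f$. Put $g=f\I_{A}$ and $g_{1}=T_{H}g$. Because $Jf=f$,
\begin{equation*}
\|g\|_{2}^{2}=\langle f,g_{1}\rangle=\Big\langle f,\frac{g_{1}+Jg_{1}}{2}\Big\rangle\leq\|f\|_{2}\Big(\frac{\|g\|_{2}^{2}+|\langle g_{1},Jg_{1}\rangle|}{2}\Big)^{1/2}.
\end{equation*}
By (\ref{disp}),
\begin{equation*}
|\langle g_{1},Jg_{1}\rangle|=|\langle g,T_{H^{2}}Jg\rangle|\leq CL^{2}s^{-1}\|g\|_{1}^{2}\leq CL^{2}s^{-1}|A|\,\|g\|_{2}^{2}.
\end{equation*}
Squaring the first inequality and dividing by $\|g\|_{2}^{2}$ gives the claim.\qed

\subsection{Proof of Proposition \ref{leb}}

Write $L=B^{j}$. Let $\varpi$ be the measure on $SO(3)$ with mass $\lambda_{jk}/(2\ell_{j}+1)$ at $R_{jk\iota}$. It integrates Wigner functions of degree at most $2\ell_{j}$ exactly. Indeed, the average over $\iota$ equals the average over the whole fiber, and the result is a spherical polynomial of degree at most $2\ell_{j}$.

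Let $\Pi_{l}$ be the projection on degree $l$. In all three cases $\sum_{\nu}\|\Pi_{l}v_{j\nu}\|_{2}^{2}=(2l+1)b_{j}^{2}(l)$. Schur's orthogonality relations give
\begin{equation*}
\sum_{u\in\U_{j}}\mu_{u}|\langle F,u\rangle|^{2}=\sum_{\nu}\int_{SO(3)}|\langle F,Rv_{j\nu}\rangle|^{2}dR=\sum_{l}b_{j}^{2}(l)\|\Pi_{l}F\|_{2}^{2},
\end{equation*}
and the first claim follows by polarization.

The function $R\mapsto(Rv_{j\nu})(x)$ has degree at most $\ell_{j}$. It is therefore reproduced by convolution with $\mathcal{K}^{+}$, for a window equal to one on these degrees. A ball of radius $\rho\geq1/L$ in $SO(3)$ has $\varpi$-mass at most $C\rho^{3}$. By (\ref{so3}), every translate of $|\mathcal{K}^{+}|$ then has $\varpi$-integral at most $C$. Hence $\int|Rv_{j\nu}(x)|\,d\varpi\leq C\|v_{j\nu}\|_{1}$, and
\begin{equation}
\sum_{u\in\U_{j}}\mu_{u}|u(x)|\leq C\sum_{\nu}\|v_{j\nu}\|_{1}\|v_{j\nu}\|_{2}. \label{l1l2}
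\end{equation}
It remains to bound the right side by $C\Lambda L$.

\begin{itemize}
\item Pure needlets
\end{itemize}

Here $\|v_{j}\|_{2}\leq CL$, and $\|v_{j}\|_{1}\leq C$ by (\ref{loc}).

\begin{itemize}
\item Mixed needlets
\end{itemize}

For later use, consider any $k=\sum_{l}c_{l}y_{l}$, where $y_{l}=Y_{l0;s}$, $c_{l}=\sqrt{2l+1}H_{l}$, and $H$ is an annular window with $H_{l}=0$ for $l\leq4s$. The $y_{l}$ are normalized associated Legendre functions of order $s$. With $\alpha_{l}=\sqrt{(l^{2}-s^{2})/(4l^{2}-1)}$, they satisfy
\begin{gather*}
\cos\vartheta\,y_{l}=\alpha_{l+1}y_{l+1}+\alpha_{l}y_{l-1},\qquad\sin\vartheta\,y_{l}'=l\alpha_{l+1}y_{l+1}-(l+1)\alpha_{l}y_{l-1},\\
-y_{l}''-\cot\vartheta\,y_{l}'+\frac{s^{2}}{\sin^{2}\vartheta}y_{l}=l(l+1)y_{l}.
\end{gather*}
On the relevant degrees, $\alpha_{l}=\frac{1}{2}+O(s^{2}/L^{2})$ and $\alpha_{l+1}-\alpha_{l}=O(1/L)$. The differences of $c_{l}$ of order $i$ are $O(L^{1/2-i})$. The coefficients of $(1-\cos\vartheta)k$ and of $\sin\vartheta\,k'$ are therefore
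\begin{align*}
c_{l}-\alpha_{l}c_{l-1}-\alpha_{l+1}c_{l+1}&=O(s^{2}L^{-3/2}),\\
(l-1)\alpha_{l}c_{l-1}-(l+2)\alpha_{l+1}c_{l+1}&=O(L^{1/2}),
\end{align*}
and $O(L)$ of them are nonzero. Together with the quadratic form of the differential equation, this gives
\begin{equation}
\|k\|_{2}+\frac{L^{2}}{s^{2}}\|(1-\cos\vartheta)k\|_{2}+\|\sin\vartheta\,k'\|_{2}\leq CL,\qquad\Big\|\frac{k}{\sin\vartheta}\Big\|_{2}\leq C\frac{L}{s}\|k\|_{2}. \label{mixed}
\end{equation}
The reciprocal of $1+L^{2}s^{-2}(1-\cos\vartheta)$ has $L^{2}$ norm at most $s/L$. The Cauchy--Schwarz inequality gives $\|k\|_{1}\leq Cs$. With $k=v_{j}$, the right side of (\ref{l1l2}) is at most $CsL$.

\begin{itemize}
\item Packets
\end{itemize}

Put $\rho=\sqrt{s}/L$, $\Delta_{1}=1/\rho$ and $\Delta_{2}=\sqrt{s}$, so that $1\leq\Delta_{2}\leq\Delta_{1}\leq L$. By (\ref{packet}),
\begin{equation*}
v_{j\nu}=L^{1/2}s^{-1/4}(v^{+}+v^{-}),\qquad v^{\pm}=\sum_{l,m}(\pm1)^{m}f(l,m)Y_{lm;s}.
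\end{equation*}
Here $f$ is a smooth function of two real variables. It is supported in a rectangle on which $|l-l_{0}|\leq2\Delta_{1}$, $|m|\leq\Delta_{2}$, $l\approx L$ and $l\geq15s$, where $(l_{0},0)$ is a point of the rectangle. For $k=0,1,2$, say that a function is of class $k$ if it is supported in this rectangle enlarged by $2-k$ on each side, and if
\begin{equation}
|\partial_{l}^{i}\partial_{m}^{i'}f|\leq C\Delta_{1}^{-i}\Delta_{2}^{-i'}\qquad\text{for }i+i'\leq k. \label{class}
\end{equation}
Our $f$ is of class $2$.

Let $x_{+}=\sin\vartheta\,e^{i\varphi}$. By the Clebsch--Gordan expansion \cite{vmk}, the coefficient of $Y_{l,m+1;s}$ in $x_{+}\sum f(l,m)Y_{lm;s}$ is
\begin{equation*}
-P(l,m)f(l-1,m)+Q(l,m)f(l+1,m)-W(l,m)f(l,m),
\end{equation*}
where $Q(l,m)=P(l+1,-m-1)$ and
\begin{equation*}
P(l,m)=\sqrt{\frac{(l+m)(l+m+1)}{4l^{2}-1}\Big(1-\frac{s^{2}}{l^{2}}\Big)},\qquad W(l,m)=\frac{s\sqrt{(l-m)(l+m+1)}}{l(l+1)}.
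\end{equation*}
Put $z_{0}=s/l_{0}\leq1/15$. Then $(x_{+}\pm z_{0})v^{\pm}$ has the same form as $v^{\pm}$, with $f$ replaced by $\widetilde{f}$, where
\begin{align*}
\pm\widetilde{f}(l,m+1)={}&P\,[f(l+1,m)-f(l-1,m)]+(Q-P)f(l+1,m)\\
&+(z_{0}-W)f(l,m)+z_{0}[f(l,m+1)-f(l,m)].
\end{align*}

Near the rectangle, the derivatives of order $i\leq2$ of $P$ are $O(L^{-i})$. Hence $Q-P=O(\rho)$, $\partial_{l}(Q-P)=O(\rho/L)$ and $\partial_{m}(Q-P)=O(1/L)$. The gradient of $W$ is $O(s/L^{2})=O(\rho^{2})$, and $W(l_{0},0)=z_{0}+O(\rho^{2})$. Therefore $P$, $(Q-P)/\rho$ and $(z_{0}-W)/\rho$ all satisfy (\ref{class}) with $k=1$. The two differences in square brackets gain the factors $1/\Delta_{1}=\rho$ and $1/\Delta_{2}$, and $z_{0}/\Delta_{2}\leq C\rho$.

So if $f$ is of class $k\geq1$, then $\widetilde{f}/\rho$ is of class $k-1$. We apply this twice. The enlarged rectangle contains $O(\Delta_{1}\Delta_{2})=O(L)$ lattice points, whence
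\begin{equation}
\big\|(1+\rho^{-2}|x_{+}\pm z_{0}|^{2})v^{\pm}\big\|_{2}\leq C\sqrt{L}. \label{weight}
\end{equation}
The set $\{|x_{+}\pm z_{0}|\leq y\}$ has measure at most $Cy^{2}$ for every $y>0$. The reciprocal of the weight in (\ref{weight}) thus has $L^{2}$ norm at most $C\rho$, and $\|v^{\pm}\|_{1}\leq C\rho\sqrt{L}$. We conclude that
\begin{equation*}
\|v_{j\nu}\|_{2}\leq CLs^{-1/4},\qquad\|v_{j\nu}\|_{1}\leq Cs^{1/4}.
\end{equation*}
The sum in (\ref{l1l2}) has $O(\sqrt{s})$ terms, so it is at most $C\sqrt{s}L$.\qed

\begin{remark}\label{sharp}
Since $\sum_{\nu}\|v_{j\nu}\|_{2}^{2}\approx L^{2}$, some packet has $\|v_{j\nu}\|_{2}\geq cLs^{-1/4}$. By (\ref{weight}), this electric section has nine tenths of its energy on a set of measure at most $Cs/L^{2}$.
\end{remark}

\subsection{An auxiliary lower bound}

In this subsection the errors are Gaussian. We take $E|\varepsilon_{i}|^{2}=1$, which affects only the constants. Fix a nonzero window $0\leq H\leq1$ supported in $1\leq|y|\leq2$. Let $L\geq C_{\ast}s$, with $C_{\ast}$ large, and write
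\begin{equation*}
T=T_{H},\qquad Z^{2}=\operatorname{tr}T^{2}\approx L^{2},\qquad\psi_{x}=K_{x}^{H}/Z.
\end{equation*}
Then $\|\psi_{x}\|_{2}=1$ and $|\langle\psi_{x},u\rangle|=|Tu(x)|/Z$.

Suppose that every cap of radius $\rho\geq1/L$ contains at most $CL^{2}\rho^{2}$ of the points $x_{k}$. Then
\begin{equation}
\Big\|\sum_{k}c_{k}\psi_{x_{k}}\Big\|_{p_{1}}\leq CL^{1-2/p_{1}}\|(c_{k})\|_{\ell_{p_{1}}},\qquad1\leq p_{1}\leq\infty. \label{spikes}
\end{equation}
This follows from (\ref{loc}) for $p_{1}=1$ and $p_{1}=\infty$, and by interpolation in between.

Given a large constant $C_{1}$, with $C_{1}Z\geq2L$, we call a unit vector $u$ \emph{$\Lambda$-spread} if
\begin{equation*}
\int_{\{|Tu|\leq C_{1}Z/\Lambda\}}|Tu|^{2}\geq\frac{1}{4}\|Tu\|_{2}^{2}.
\end{equation*}

\begin{lemma}\label{spread}
If $C_{\ast}$ and $C_{1}$ are large enough, every electric unit vector is $\sqrt{s}$-spread, and every element of the mixed system is $s$-spread.
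\end{lemma}

\noindent\textbf{Proof} If $u$ is electric, so is $Tu$. The set $A=\{|Tu|>C_{1}Z/\sqrt{s}\}$ has measure at most $s/(C_{1}Z)^{2}$. By Proposition \ref{up}, it carries at most three quarters of the energy of $Tu$ when $C_{1}$ is large.

In the mixed system, $T$ annihilates the level $j_{0}$. For the other levels we may rotate and take $u=v_{j}/\|v_{j}\|_{2}$. If $Tu\neq0$, then $\|v_{j}\|_{2}\approx B^{j}\approx L$, and (\ref{mixed}) applies to $k=Tv_{j}$. By its second inequality, the set $\{\sin\vartheta<cs/L\}$ carries at most half of the energy of $k$ when $c$ is small. Moreover,
\begin{equation*}
\sin\vartheta\,k^{2}(\vartheta)\leq\int_{0}^{\pi}\big|(\sin\vartheta\,k^{2})'\big|\,d\vartheta\leq2\Big\|\frac{k}{\sin\vartheta}\Big\|_{2}\big(\|k\|_{2}+2\|\sin\vartheta\,k'\|_{2}\big)\leq\frac{CL^{3}}{s}.
\end{equation*}
Outside that set we thus have $|k|\leq CL^{2}/s$, and so $|Tu|\leq CL/s$.\qed

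\begin{lemma}\label{gauss}
Let $z$ be a centered circular complex Gaussian variable with $E|z|^{2}=v>0$. Let $w:[0,\infty)\rightarrow[0,1]$ be Borel, and put $g=E[w(|z|)|z|^{2}]/v$. For each $\beta\in\mathbb{C}$ we have $E[w(|\beta+z|)(\beta+z)]=m\beta$, with
\begin{equation*}
0\leq m\leq\min\big\{1,\,C\sqrt{g}\,e^{C|\beta|^{2}/v}\big\}.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof} We may assume $v=1$ and $\beta>0$. A change of measure and the symmetries of $z$ give
\begin{equation*}
m\beta=e^{-\beta^{2}}E\big[w(|z|)\,\re z\,\sinh(2\beta\re z)\big].
\end{equation*}
The integrand is nonnegative, and $w\equiv1$ gives $m=1$. Hence $0\leq m\leq1$. Since $y\sinh(2\beta y)\leq2\beta y^{2}\cosh(2\beta y)$, the Cauchy--Schwarz inequality also gives $m\leq2\sqrt{g}\,(E|z|^{2}\cosh^{2}(2\beta\re z))^{1/2}\leq C\sqrt{g}\,e^{C\beta^{2}}$.\qed

\begin{proposition}\label{key}
Let $1\leq\pi<p<\infty$, $p\geq2$, $r>2/\pi$ and $\Lambda\geq1$. There are $c,\zeta_{0}>0$ with the following property. Suppose that $0<\zeta\leq\zeta_{0}$, that $C_{\ast}s\leq L\leq\zeta\sqrt{n}$, and that $N$ is an integer with $1\leq N\leq L^{2}/\Lambda^{2}$. If all the elements of a system are $\Lambda$-spread, then every term-by-term estimator in it satisfies
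\begin{equation}
\Rk(\widehat{F})\geq c\min\Big\{\frac{\zeta L}{\sqrt{n}},\ N^{1/p}L^{1-2/p}\Lambda\sqrt{\frac{\log(1/\zeta)}{n}},\ N^{1/p-1/\pi}L^{-r'}\Big\}. \label{keybound}
\end{equation}
\end{proposition}

\noindent\textbf{Proof} We may assume $\Rk(\widehat{F})\leq\zeta L/\sqrt{n}$. The idea is that such an estimator must suppress small coefficients, while a fixed share of the energy of a sum of spikes lies in small coefficients.

\emph{Step 1: reductions.} Replace each $\eta_{u}(z)$ by the average of $e^{-i\psi}\eta_{u}(e^{i\psi}z)$ over $\psi$. The ball and the noise are invariant under multiplication by $e^{i\psi}$, so by Minkowski's inequality the maximal risk does not increase. By the definition of a shrinker, the new rule is $w_{u}(|z|)z$ with $0\leq w_{u}\leq1$.

We shall only take inner products of $\widehat{F}$ with sections in the range of $T$. All sums below can therefore be restricted to those $u$ with $Tu\neq0$. These lie in $V_{2DL}$. Applying the first property of a system to the reproducing kernel of this space, and to $K_{x}^{H}$, we get
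\begin{equation}
\|u\|_{\infty}\leq CL,\qquad\sum_{u}\mu_{u}|u(x)|^{2}\leq CL^{2},\qquad\sum_{u}\mu_{u}\leq CL^{2},\qquad\sum_{u}\mu_{u}\|Tu\|_{2}^{2}\leq Z^{2}. \label{trace}
\end{equation}

Write $\langle f,f'\rangle_{n}=n^{-1}\sum_{i}f(X_{i})\overline{f'(X_{i})}$, and let $\|\cdot\|_{n}$ be the associated seminorm. Given the design $X$, we have $\widehat{\beta}_{u}=\langle F,u\rangle_{n}+z_{u}$, where $z_{u}$ is circular Gaussian with variance $\|u\|_{n}^{2}/n$. This variance is almost surely positive. Let $g_{u}\in[0,1]$ be the quantity $g$ of Lemma \ref{gauss} for $w_{u}$ and $z_{u}$. It depends on $X$, but not on $F$.

\emph{Step 2: the risk at zero.} Let $F=0$ and $\Xi=n^{-1}\sum_{i}\varepsilon_{i}K_{X_{i}}^{H^{2}}$, so that $E\|\Xi\|_{2}^{2}\leq Z^{2}/n$. Gaussian regression gives $E[\varepsilon_{i}\mid z_{u},X]=z_{u}u(X_{i})/\|u\|_{n}^{2}$. Hence
\begin{equation*}
nE\langle\widehat{F},\Xi\rangle=\sum_{u}\mu_{u}E\big[g_{u}\langle T^{2}u,u\rangle_{n}\big].
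\end{equation*}
Since $p\geq2$, the left side has modulus at most $\sqrt{n}Z\,\Rk(\widehat{F})\leq\zeta LZ$. Also,
\begin{equation*}
E\big|\langle T^{2}u,u\rangle_{n}-\|Tu\|_{2}^{2}\big|\leq\|u\|_{\infty}/\sqrt{n}\leq C\zeta.
\end{equation*}
With (\ref{trace}), we obtain
\begin{equation}
\sum_{u}\mu_{u}\|Tu\|_{2}^{2}\,Eg_{u}\leq C\zeta Z^{2}. \label{gain}
\end{equation}

\emph{Step 3: a random signal.} By \cite{rsz}, the sphere can be divided into $N$ cells of measure $1/N$ and diameter at most $CN^{-1/2}$. Choose $x_{k}$ uniformly in the $k$-th cell and $\theta_{k}$ uniformly on the unit circle, independently of each other, of the design and of the errors. Put
\begin{equation*}
F=h\sum_{k=1}^{N}\theta_{k}\psi_{x_{k}},\qquad h=c_{1}\min\Big\{\Lambda\sqrt{\frac{\log(1/\zeta)}{n}},\ N^{-1/\pi}L^{-\bar{r}}\Big\}.
\end{equation*}
Because $N\leq L^{2}$, inequality (\ref{spikes}) applies to every realization. For small $c_{1}$ it shows that $F\in\mathcal{B}$. With $\beta_{u}=\langle F,u\rangle$, we have
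\begin{equation}
E\|F\|_{2}^{2}=h^{2}N,\qquad E|\beta_{u}|^{2}=h^{2}N\|Tu\|_{2}^{2}/Z^{2}. \label{energy}
\end{equation}

Let $\epsilon=C_{1}/\Lambda$ and $\tau=3h\epsilon$, and note that $N\leq\epsilon^{2}Z^{2}/4$. We claim that
\begin{equation}
E\big[|\beta_{u}|^{2}\I_{\{|\beta_{u}|\leq\tau\}}\big]\geq\tfrac{1}{8}E|\beta_{u}|^{2}. \label{small}
\end{equation}
Let $A=\{|Tu|>\epsilon Z\}$, so that $N|A|\leq1/4$. Define
\begin{equation*}
\beta'=h\sum_{k}\theta_{k}\langle\psi_{x_{k}},u\rangle\I_{\{x_{k}\notin A\}},\qquad V=E|\beta'|^{2}.
\end{equation*}
Since $u$ is $\Lambda$-spread, $\frac{1}{4}E|\beta_{u}|^{2}\leq V\leq h^{2}\epsilon^{2}/4$. The summands of $\beta'$ are independent, circularly symmetric and bounded by $h\epsilon$. Therefore
\begin{equation*}
E|\beta'|^{4}\leq2V^{2}+h^{2}\epsilon^{2}V\leq\tfrac{3}{2}h^{2}\epsilon^{2}V,\qquad E\big[|\beta'|^{2}\I_{\{|\beta'|>\tau\}}\big]\leq V/6.
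\end{equation*}
When $x_{k}\in A$ the $k$-th summand vanishes, and the others are independent of $x_{k}$. Hence $\sum_{k}E[|\beta'|^{2}\I_{\{x_{k}\in A\}}]\leq N|A|V\leq V/4$. When no $x_{k}$ lies in $A$, we have $\beta_{u}=\beta'$. The left side of (\ref{small}) is thus at least $V-V/6-V/4\geq V/2$, which proves the claim.

\emph{Step 4: the bias.} Put $\beta_{u}^{X}=\langle F,u\rangle_{n}$. By Lemma \ref{gauss}, $E[\eta_{u}(\widehat{\beta}_{u})\mid X,F]=m_{u}\beta_{u}^{X}$ with $0\leq m_{u}\leq1$. By (\ref{trace}),
\begin{equation*}
E\Big[\sum_{u}\mu_{u}|\beta_{u}^{X}-\beta_{u}|^{2}\,\Big|\,F\Big]\leq\frac{1}{n}\int|F|^{2}\sum_{u}\mu_{u}|u|^{2}\leq C\zeta^{2}\|F\|_{2}^{2}.
\end{equation*}
The Cauchy--Schwarz inequality then gives
\begin{equation}
\re E\langle\widehat{F},F\rangle\leq\sum_{u}\mu_{u}E\big[m_{u}|\beta_{u}|^{2}\big]+C\zeta h^{2}N. \label{inner}
\end{equation}

Let $\Omega_{u}$ be the event that $\|u\|_{n}^{2}\geq1/2$ and $|\beta_{u}^{X}-\beta_{u}|\leq8M/\sqrt{n}$. By Chebyshev's inequality, $\mathbb{P}(\Omega_{u}^{c}\mid F)\leq C\zeta^{2}+1/64$. By Lemma \ref{gauss},
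\begin{equation*}
m_{u}\leq\I_{\{|\beta_{u}|>\tau\}}+\I_{\Omega_{u}^{c}}+C\sqrt{g_{u}}\,e^{Cn\tau^{2}}.
\end{equation*}
For small $c_{1}$ we have $e^{Cn\tau^{2}}\leq\zeta^{-1/4}$. Since $g_{u}$ is independent of $F$, relations (\ref{trace}), (\ref{gain}), (\ref{energy}) and the Cauchy--Schwarz inequality give
\begin{equation*}
\sum_{u}\mu_{u}E\big[\sqrt{g_{u}}\,|\beta_{u}|^{2}\big]\leq C\sqrt{\zeta}\,h^{2}N.
\end{equation*}
We insert these bounds and (\ref{small}) in (\ref{inner}), and use $\sum_{u}\mu_{u}E|\beta_{u}|^{2}\leq h^{2}N$. If $\zeta_{0}$ is small,
\begin{equation*}
\re E\langle F-\widehat{F},F\rangle\geq h^{2}N\Big(1-\frac{7}{8}-\frac{1}{64}-C\zeta^{1/4}\Big)\geq\frac{h^{2}N}{16}.
\end{equation*}
By H\"{o}lder's inequality and (\ref{spikes}) with $p_{1}=p/(p-1)$, the left side is at most $C\Rk(\widehat{F})\,hN^{1-1/p}L^{2/p-1}$. Thus $\Rk(\widehat{F})\geq chN^{1/p}L^{1-2/p}$. Since $1-2/p-\bar{r}=-r'$, this proves (\ref{keybound}).\qed

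\subsection{Proof of Theorem \ref{lower}}

We take $\Lambda=\sqrt{s}$ for (ii) and $\Lambda=s$ for (iii). By Lemma \ref{spread}, it suffices to choose the parameters in Proposition \ref{key}.

\begin{itemize}
\item The regular zone
\end{itemize}

Take $\zeta=\zeta_{0}$ and
\begin{equation}
L=C_{\ast}\big(\sqrt{n}\,\Lambda^{p/\pi-1}\big)^{1/(r+1)},\qquad N=\lfloor L^{2}/\Lambda^{p}\rfloor. \label{Lreg}
\end{equation}
By (\ref{hyp}), $L\geq C_{\ast}s^{p/2}$. Hence $L\geq C_{\ast}s$ and $1\leq N\leq L^{2}/\Lambda^{2}$. In this zone $\Lambda^{p/\pi-1}\leq s^{r}\leq n^{r/(2r+2)}$, so $L/\sqrt{n}$ is bounded by a constant times a negative power of $n$. The three terms of (\ref{keybound}) are all of order $L/\sqrt{n}\approx\Lambda^{\gamma}n^{-a/2}$.

\begin{itemize}
\item The sparse zone
\end{itemize}

Take $N=1$ and $L=(\Lambda t_{n})^{-1/\bar{r}}$. By (\ref{hyp}) and the identity $\bar{r}+2/p=r'+1$,
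\begin{equation*}
\big(L^{2/p}/\Lambda\big)^{p\bar{r}}=t_{n}^{-2}\Lambda^{-p(r'+1)}\geq\frac{n^{(r-r')/(r+1)}}{\log n}.
\end{equation*}
Since $r'<r$ and $\bar{r}>1$, there is $\delta>0$ such that $L^{2/p}\geq n^{2\delta}\Lambda$ and $L\leq n^{1/2-\delta}$ for large $n$. The first inequality gives $L\geq C_{\ast}s$ when $\Lambda=s$, and $L$ only grows when $\Lambda$ decreases. Take $\zeta=n^{-\delta}$. The last two terms of (\ref{keybound}) are then of order $(\Lambda t_{n})^{a}$, and the first is at least as large. This proves (ii) and (iii).

\begin{itemize}
\item Arbitrary estimators
\end{itemize}

Part (i) follows the usual pattern. Choose $L$ as above with $\Lambda=1$. Let $x_{1},\ldots,x_{N}$ be a maximal $C_{2}/L$-separated set, so that $N\approx L^{2}$. By (\ref{loc}) for $H^{2}$, the off-diagonal absolute row sums of the Gram matrix of the $\psi_{x_{k}}$ are at most $1/2$ when $C_{2}$ is large. This and the dual of (\ref{spikes}) give
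\begin{equation*}
\Big\|\sum_{k}c_{k}\psi_{x_{k}}\Big\|_{p}\geq cL^{1-2/p}\|(c_{k})\|_{\ell_{p}}.
\end{equation*}
The Kullback--Leibler divergence of the sample under $F$ from the sample under $0$ is $n\|F\|_{2}^{2}$.

In the regular zone, use the sections $cn^{-1/2}\sum_{k}\omega_{k}\psi_{x_{k}}$, with $\omega$ in a Varshamov--Gilbert subset of $\{0,1\}^{N}$. In the sparse zone, use $0$ and the sections $ct_{n}\psi_{x_{k}}$. For small $c$ these lie in $\mathcal{B}$, and their divergences are at most $1/16$ of the logarithm of their number. Their mutual $L^{p}$ distances are at least a constant times $\delta_{n}$. The bound follows from Fano's method \cite[Theorem 2.5]{tsy}.\qed

\begin{remark}
Proposition \ref{key} also gives information beyond the range of spins in (\ref{hyp}). Let $p>4$ and $n^{2/(p(r'+1))}\leq s\leq n^{1/(2r'+2)}$. Take $\Lambda=\sqrt{s}$, $N=1$, $\zeta=\zeta_{0}$ and $L=C_{\ast}n^{1/(2r'+2)}$. For large $n$, every term-by-term estimator in a separating system then has risk at least $cn^{-r'/(2r'+2)}$, which is the classical rate of linear estimators.
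\end{remark}

\subsection{Proof of Theorem \ref{upper}}

Write $\beta_{u}=\langle F,u\rangle$ and $z_{u}=\widehat{\beta}_{u}-\beta_{u}$. We bound each part of the error in the norm $(E\|\cdot\|_{p}^{p})^{1/p}$.

The levels $j\leq j_{1}$ give an unbiased kernel estimator of $\Phi_{j_{1}}F$. The kernel has $L^{2}$ norm at most $CB^{j_{1}}$ and supremum at most $CB^{2j_{1}}$. We shall have $B^{j_{1}}\leq\sqrt{n}$, so Rosenthal's inequality, applied at each point, bounds this part of the error by $CB^{j_{1}}/\sqrt{n}$.

By (\ref{besov}), the levels $j>J_{n}$ contribute at most $Ct_{n}^{r'}\leq Ct_{n}^{a}$. Indeed $r'=a\bar{r}$ in the sparse zone, and $r'\geq a\bar{r}$ in the regular zone.

Now fix $j_{1}<j\leq J_{n}$ and put $L=B^{j}$. For a sequence $e=(e_{u})_{u\in\U_{j}}$, write $|e|_{p}^{p}=\sum\mu_{u}|e_{u}|^{p}$ and $Se=\sum\mu_{u}e_{u}u$. By Proposition \ref{leb}, $\|Se\|_{2}\leq|e|_{2}$ and $\|Se\|_{\infty}\leq C\Lambda L\max|e_{u}|$. Interpolation and (\ref{nik}) give
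\begin{equation}
\|Se\|_{p}\leq C\min\big\{(\Lambda L)^{1-2/p}|e|_{p},\ L^{1-2/p}|e|_{2}\big\}. \label{synth}
\end{equation}
The coefficients of this level do not change when $F$ is replaced by $T_{H}F$, for a suitable annular window. Since $\pi\leq2$, the dual of the first bound in (\ref{synth}), with exponent conjugate to $\pi$, combines with (\ref{nik}) and (\ref{besov}) to give
\begin{equation}
|\beta|_{\pi}\leq C(\Lambda L)^{2/\pi-1}L^{-r},\qquad|\beta|_{2}\leq CL^{2/\pi-1-r}. \label{anal}
\end{equation}

Split the coefficient error $\eta_{u}(\widehat{\beta}_{u})-\beta_{u}$ as $e_{u}'+e_{u}''$, according to whether $|z_{u}|\leq\kappa t_{n}/2$ or not. Considering kept and discarded coefficients in turn, we find
\begin{equation*}
|e_{u}'|\leq\tfrac{3}{2}\min(|\beta_{u}|,\kappa t_{n}),\qquad|e_{u}''|\leq3|z_{u}|\I_{\{|z_{u}|>\kappa t_{n}/2\}}.
\end{equation*}

We have $\|u\|_{\infty}\leq CL\leq C/t_{n}$ and $E|Y_{i}\overline{u(X_{i})}|^{k}\leq k!\,C^{k}L^{k-2}$ for $k\geq2$. For $\kappa\geq1$, the inequalities of Bernstein and Rosenthal give $\mathbb{P}(|z_{u}|>\kappa t_{n}/2)\leq4n^{-c\kappa}$ and $E|z_{u}|^{2p}\leq Cn^{-p}$. Also $\sum\mu_{u}\leq CL^{2}$ and $\Lambda\leq L\leq\sqrt{n}$. By (\ref{synth}) and the Cauchy--Schwarz inequality, the contribution of $Se''$ is at most $C/n$ when $\kappa$ is large. Its sum over the levels is negligible.

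For $e'$ we use $|e'|_{p}\leq Ct_{n}^{1-\pi/p}|\beta|_{\pi}^{\pi/p}$, $|e'|_{2}\leq C|\beta|_{2}$ and $|e'|_{p}\leq Ct_{n}L^{2/p}$. By (\ref{synth}) and (\ref{anal}),
\begin{equation}
\|Se'\|_{p}\leq C\min\Big\{(\Lambda t_{n})^{1-\pi/p}L^{1-\pi(r+1)/p},\ L^{-r'},\ \Lambda^{1-2/p}t_{n}L\Big\}. \label{level}
\end{equation}
It remains to sum (\ref{level}) over the levels and to check the linear part.

\begin{itemize}
\item The regular zone, $p>2$
\end{itemize}

Here $B^{j_{1}}$ has the order of $L$ in (\ref{Lreg}). Thus $j_{1}\leq J_{n}$ for large $n$, and the linear part is at most $C\Lambda^{\gamma}n^{-a/2}$. At $j=j_{1}$, the first term of (\ref{level}) is of order
\begin{equation*}
(\log n)^{(1-\pi/p)/2}\Lambda^{\gamma}n^{-a/2}\leq\Lambda^{\gamma}t_{n}^{a},
\end{equation*}
because $1-\pi/p\leq a$. This term decreases geometrically in $j$ when $p<\pi(r+1)$. When $p=\pi(r+1)$ it is constant, and there are $O(\log n)$ levels.

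\begin{itemize}
\item The case $p=2$
\end{itemize}

We are in the regular zone, since $\pi(r+1)>2$. By (\ref{hyp}), the linear part is at most $Cs/\sqrt{n}\leq Cn^{-a/2}$. The third term of (\ref{level}) increases geometrically and the first decreases geometrically. They meet at $L^{r+1}=\Lambda^{2/\pi-1}/t_{n}$, where both equal $\Lambda^{\gamma}t_{n}^{a}$.

\begin{itemize}
\item The sparse zone
\end{itemize}

The first term of (\ref{level}) now increases geometrically, and the second decreases geometrically. They meet at $L^{\bar{r}}=1/(\Lambda t_{n})$, where both equal $(\Lambda t_{n})^{a}$. Finally, $p-2>\pi\bar{r}\geq\bar{r}$ and $r+1>2$, so
\begin{equation*}
\frac{1}{p(r+1)}<\frac{p-2}{2p\bar{r}}=\frac{1-a}{2}.
\end{equation*}
By (\ref{hyp}), the linear part is at most $Cs/\sqrt{n}\leq Cn^{-a/2}$. This ends the proof.\qed

\end{document}
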